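\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite}

\newcommand{\rr}{\mathcal{O}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\x}{\pmb{x}}
\newcommand{\w}{\pmb{w}}
\newcommand{\e}{\pmb{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\pf}{\smallskip\noindent\emph{Proof}: }
\newcommand{\epf}{\hfill$\square$\smallskip}

\begin{document}

\title{The Price of Convexity: Loss Localisation on Trees from Noisy Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the path losses of a tree are known exactly, $\ell_1$ minimization returns a sparsest vector of link losses. When they are known only up to intervals, it need not. We ask how sparse the answer can be made by replacing $\ell_1$ with the best convex penalty for the tree. We determine the worst-case ratio to the sparsest solution, up to constant factors, for every tree. At height $H$ the ratio is $H$ for $\ell_1$. It is $\Theta(\log H)$ for the best polyhedral penalty and for the best penalty with unique minimizers, and a weighted $\ell_1$ norm attains this. Over all convex penalties it is smaller, $\Theta(\log H/\log\log H)$, and a second-order cone program attains it. For data that one lossy link can explain we also find the constants: the two optima are $\lfloor\log_2H\rfloor+1$ and $(2+o(1))\ln H/\ln\ln H$. A convex penalty can therefore be asymptotically sparser than every polyhedral one, but only by leaving some ties unbroken.
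\end{abstract}

\section{Introduction}

A server that measures loss to each of its clients observes sums of unknown link losses along the paths of a tree. Many link vectors fit these sums, and an operator would like one that blames few links. Arya and Veitch \cite{av} proved that with exact measurements the minimal $\ell_1$ solution is unique and sparsest. They also posed a noisy problem, in which each path loss is only known to lie in an interval. There they observed that $\ell_1$ minimizers can be neither unique nor sparsest.

Is this a defect of $\ell_1$, or of convex regularisation itself? The tree is known before any probe is sent, so the penalty could be tailored to it. It could weight the links, couple them in groups, or be any other convex function. We ask how many links the best such penalty may blame when $K$ links would suffice, and call the worst ratio of the two numbers the \emph{price of convexity}.

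Trees are a good place to ask this. The sparsest solution can be computed in linear time (section~\ref{sec:comp}), so a lower bound measures the cost of convexity and not computational hardness. The answer turns out to depend on the tree only through its height $H$, up to constant factors. Table~\ref{tab:main} summarises it. Our contributions are as follows.

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|}
\hline
\textbf{Class of penalties} & \textbf{Optimum for $K=1$} & \textbf{Achieved for all $K$ at once}\\ \hline\hline
$\ell_1$ norm & $H$ & $KH$\\ \hline
Polyhedral, or with unique minimizers & $\lfloor\log_2H\rfloor+1$ & $(2K-1)(\lfloor\log_2H\rfloor+1)$\\ \hline
All convex functions & $(2+o(1))\ln H/\ln\ln H$ & $(5K-3)(1+o(1))\ln H/\ln\ln H$\\ \hline
\end{tabular}
\smallskip
\caption{Worst-case number of lossy links in a minimizer when $K$ lossy links can explain the data. Each entry holds for every tree of height $H$.}
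\label{tab:main}
\end{table*}

\head{Weights (What a linear program can do):}
Weighting each link by the power of two dividing its depth makes the minimizer unique and lowers the ratio from $H$ to $O(\log H)$.

\head{Optimality (What the usual penalties cannot do):}
Every polyhedral penalty, and every penalty with unique minimizers, blames at least $\lfloor\log_2H\rfloor+1$ links on some data that one link explains. The weights meet this bound exactly.

\head{Ties (What other convex penalties can do):}
Adding small Euclidean terms to a weighted $\ell_1$ norm gives a penalty all of whose minimizers are within a factor $O(\log H/\log\log H)$ of the sparsest. No convex penalty does better, on any tree.

\smallskip
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} states the main theorem and describes the weighted $\ell_1$ solutions. Sections~\ref{sec:regular} and \ref{sec:general} prove the two halves of the theorem, and section~\ref{sec:comp} compares the penalties with $\ell_1$ and $\ell_0$ minimization.

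\section{Related Work}
\label{sec:related}

The model and the failure of $\ell_1$ under noise are due to \cite{av}, the closest work to ours. That paper does not bound the size of the failure or optimise over penalties. Duffield \cite{binary} treats the Boolean version on trees, and Agarwal et al.~\cite{agarwal} compute parsimonious explanations of leaf data in a hierarchy by combinatorial methods. Variants of $\ell_1$ are used for tomography in \cite{netquest,netscope}. Guarantees for general graphs \cite{infocom} and general nonnegative systems \cite{zhao} give conditions for exact recovery. These do not say how dense the output is when recovery fails.

Several papers optimise over a class of penalties under other criteria. Traonmilin, Gribonval and Vaiter \cite{tgv} show that $\ell_1$ is the best convex regulariser for sparse recovery when quality is measured through restricted isometry guarantees. Celentano and Montanari \cite{cm} bound the estimation error of convex penalties from below for Gaussian designs. Kelner et al.~\cite{kkmr} bound the sample complexity of the Lasso under every preconditioner. Our criterion is the size of the support for a fixed measurement matrix. We know of no earlier bound of this kind over all convex penalties, nor of a separation between polyhedral and general penalties in this sense.

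We borrow two ideas. The first is to split an $\ell_1$ problem into cut problems, one for each threshold, as is standard for total variation \cite{hochbaum,cd}. The second comes from Even and Smorodinsky \cite{es}. They prove that hitting intervals of $H$ points online has competitive ratio $\lfloor\log_2H\rfloor+1$, using a vertex ranking for the upper bound and a halving adversary for the lower bound. Section~\ref{sec:regular} adapts both arguments. The new step there is to show that polyhedral penalties, and those with unique minimizers, can be forced to keep their earlier choices as an online algorithm must. Section~\ref{sec:general} shows that general convex penalties cannot be so forced, and beat the online bound. The penalty used there is a form of overlapping group norm \cite{jab}.

\section{The Noisy Problem and its $\ell_1$ Solutions}
\label{sec:model}

\subsection{Model Definition}

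\noindent\textbf{Tree Model}\quad
As in \cite{av}, the root $\rr$ has one child and each internal node has at least two. Link $i$ joins node $i$ to its father $f(i)$. There are $n$ links, and $R$ is the set of leaves. We write $i\preceq i'$, and say that $i$ \emph{covers} $i'$, if $i$ lies on the path from $\rr$ to $i'$; the case $i=i'$ is included. The leaves covered by $i$ form $R(i)$. The depth of $i$ is $d(i)\in\{1,\dots,H\}$. Two links are \emph{adjacent} if one is the father of the other.

\head{Observations}\quad
Link $i$ has additive loss $x_i\ge0$, and is \emph{lossy} if $x_i>0$. Put $z_i=\sum_{i'\preceq i}x_{i'}$ and $z_\rr=0$, so that the path losses are $(A\x)_j=z_j$ for $j\in R$. An \emph{instance} is a set
\[
\Xx=\{\x\ge0:\ y^\ell_j\le z_j\le y^u_j\ \ \forall j\in R\},
\]
where $0\le y^\ell_j\le y^u_j\le\infty$ and $y^\ell_j$ is finite. It is nonempty, since all loss can be placed on the leaf links.

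\head{Penalties}\quad
A \emph{penalty} is a convex function $\phi:\mathbb{R}^n\to\mathbb{R}$. It may depend on the tree, but not on the intervals. Let $M(\Xx)$ be its set of minimizers over $\Xx$. For $K\ge1$ define
\[
N_K(\phi)=\max\{\|\x\|_0:\ \x\in M(\Xx)\},
\]
the maximum being also over all instances $\Xx$ that contain a vector with at most $K$ lossy links. The \emph{price} of $\phi$ is $\max_K N_K(\phi)/K$. All minimizers are counted because a solver may return any of them.

We call $\phi$ \emph{regular} if it is polyhedral (a maximum of finitely many affine functions), or if it has at most one minimizer on each instance. Weighted $\ell_1$ norms, the $\ell_1$ distance to a prior, the elastic net and all strictly convex functions are regular.

\head{Theorem 1}
\emph{Fix any tree of height $H$. Put $\lambda=\lfloor\log_2H\rfloor+1$ and, for large $H$, $\mu=\ln H/\ln\ln H$.}

\emph{(a) Every regular penalty has $N_1\ge\lambda$. There is a weighted $\ell_1$ norm, with unique minimizers, for which $N_K\le(2K-1)\lambda$ for all $K$.}

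\emph{(b) Every penalty has $N_1\ge(2-o(1))\mu$. There is a penalty, minimized by a second-order cone program of polynomial size, for which $N_K\le(5K-3)(1+o(1))\mu$ for all $K$.}

\emph{The $o(1)$ terms depend only on $H$ and vanish as $H\to\infty$.}

\subsection{Solution by Thresholds}

For $\x\ge0$ and a threshold $t\ge0$ let
\[
C_t(\x)=\{i:\ z_{f(i)}\le t<z_i\}.
\]
No link of $C_t(\x)$ covers another, and $C_t(\x)$ covers the leaf $j$ exactly when $z_j>t$. Link $i$ belongs to $C_t(\x)$ for an interval of thresholds of length $x_i$. Hence the lossy links form $\bigcup_tC_t(\x)$, and for any weights $\w$,
\begin{equation}
\w\cdot\x=\int_0^\infty\sum_{i\in C_t(\x)}w_i\,dt.
\label{eq:coarea}
\end{equation}

At threshold $t$, call a leaf $j$ \emph{required} if $y^\ell_j>t$ and \emph{forbidden} if $y^u_j\le t$. Then $\x\in\Xx$ if and only if, for every $t$, the set $C_t(\x)$ covers all required leaves and no forbidden one.

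A link is \emph{free} if it covers no forbidden leaf, and \emph{maximal free} if no link above it is also free. Maximal free links head disjoint subtrees, and these contain every required leaf. Let $a$ be a maximal free link that covers some required leaf, and let $b$ be the lowest link covering all required leaves of $R(a)$. We call
\[
[a,b]=\{i:\ a\preceq i\preceq b\}
\]
a \emph{$t$-window}. It consists of the free links that could account for those leaves alone.

As $t$ grows, the sets of required leaves and of free links both shrink. So windows move downwards:
\begin{itemize}
\item[($*$)] If $t<t'$ and $[a',b']$ is a $t'$-window, there is a $t$-window $[a,b]$ with $a\preceq a'$ and $b\preceq b'$. No other $t$-window meets $[a',b']$.
\end{itemize}

\head{Lemma 1}
\emph{Let $1\le w_i<2$ for all $i$. Then $\w\cdot\x$ attains its minimum over $\Xx$. A vector $\x\in\Xx$ is a minimizer if and only if, for every $t$, the set $C_t(\x)$ consists of one lightest link from each $t$-window.}

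\pf
Let $\x\in\Xx$ and let $[a,b]$ be a $t$-window. The links of $C_t(\x)$ are free, so those covering the required leaves of $R(a)$ lie in the subtree of $a$. If that subtree contains only one link of $C_t(\x)$, this link is in $[a,b]$. If it contains several, they weigh at least $2$, which is more than any single link. So the integrand in (\ref{eq:coarea}) is at least the sum of the least weights of the $t$-windows, with equality exactly in the stated case. All the sets involved are right-continuous step functions of $t$, so equality for almost all $t$ means equality for all $t$.

It remains to attain the bound. Let $D_t$ contain the highest of the lightest links of each $t$-window. We claim that if $t<t'$, each $v'\in D_{t'}$ is covered by a link of $D_t$. Let $v'\in[a',b']$, take $[a,b]$ from ($*$), and let $v$ be the link chosen in $[a,b]$. Both $v$ and $v'$ cover $b'$, so they are comparable. If $v'\prec v$, then
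\[
a\preceq a'\preceq v'\prec v\preceq b\preceq b'.
\]
Both links then lie in both windows and have equal weight, contrary to the choice of $v$. This proves the claim.

The thresholds at which $D_t$ covers $i$ therefore form a bounded interval $[0,z_i)$, with $z_i\ge z_{f(i)}$. The vector $x_i=z_i-z_{f(i)}$ has $C_t(\x)=D_t$ for all $t$. It is feasible and attains the bound.
\epf

Thus each lossy link of a minimizer is a lightest link of some window. We fix one such window and call it the \emph{witness} of the link. The next lemma shows how a sparse solution constrains all the windows.

\head{Lemma 2}
\emph{Suppose that $\Xx$ contains a vector with at most $K$ lossy links. Then each window can be assigned one of its links, its \emph{anchor}, so that:}

\emph{(i) at most $2K-1$ links are anchors;}

\emph{(ii) the windows with anchor $s$ all lie on one path $P_s$ from the root;}

\emph{(iii) all windows lie in a union $U$ of at most $K$ paths from the root.}

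\pf
Let $\x^\circ$ be such a vector and $S$ its support. For a $t$-window $[a,b]$, let $E\subseteq S$ be the set of links of $C_t(\x^\circ)$ that cover a required leaf of $R(a)$. They lie in the subtree of $a$, and together they cover all these leaves.

If $E$ is a single link, it lies in $[a,b]$ and we make it the anchor. Otherwise the lowest common ancestor of $E$ covers all these leaves and has some of them below two different children. It is therefore $b$, and we make $b$ the anchor. In this case $b$ is a branch point of the union of the paths from the root to $S$. That union has at most $K$ ends, hence at most $K-1$ branch points, which gives (i).

Windows at the same threshold are disjoint. By ($*$), the bottom links of windows that contain $s$ are comparable, which gives (ii). An anchor $s\notin S$ is the bottom of each of its windows and lies above a link of $S$. So for (iii) it suffices to take one path for each $s\in S$: the path $P_s$ if $s$ is an anchor, and the path to $s$ otherwise.
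\epf

\section{Regular Penalties}
\label{sec:regular}

\subsection{Ruler Weights}

With equal weights a minimizer may wander along $P_s$ as the threshold rises, leaving loss on every link. We give it a few preferred places to stop. Let $\nu(i)$ be the exponent of the largest power of $2$ dividing $d(i)$, and define the \emph{ruler weights}
\[
w_i=1+2^{-1-\nu(i)}.
\]

\noindent 1. \emph{Upper bound}: The ruler weights have a unique minimizer on every instance, and $N_K\le(2K-1)\lambda$.

\pf
Between two integers with the same exponent of $2$ lies one with a larger exponent. So on any descending path the largest value of $\nu$ occurs only once. By Lemma~1 every $C_t(\x)$ is determined, and hence so is $\x$.

Charge each lossy link to the anchor of its witness. Suppose two distinct links with the same $\nu$ are charged to $s$. Their witnesses lie on $P_s$ and contain $s$. The union of the witnesses is then a descending path on which the largest $\nu$ occurs twice, which is impossible. Since $\nu$ takes at most $\lambda$ values, Lemma~2(i) gives the bound.
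\epf

\subsection{Lower Bound}
\label{ssec:lower}

Fix a path $v_1,\dots,v_H$ of links from the root to a deepest leaf, the \emph{spine}. For $1\le p<H$ choose a leaf below $v_p$ but not below $v_{p+1}$, and let $Q_p$ be the set of links on its path from the root. Let $Q_H$ be the spine and $Q_0=\emptyset$. We call $0,\dots,H$ the \emph{rows}, and put
\[
Y_p(\x)=\sum_{i\in Q_p}x_i .
\]
Rows $p$ and $q$ \emph{agree} on a set $S$ of links if $Q_p\cap S=Q_q\cap S$. This partitions the rows into \emph{$S$-classes}.

For rows $p<q$, a \emph{$(p,q)$-instance} is defined by $\x\ge0$, $A\x\le\pmb{1}$, and finitely many further constraints
\[
Y_r\le\theta\ \ (r\le p)\qquad\text{or}\qquad Y_r\ge\theta\ \ (r\ge q),
\]
each with its own $\theta\in[0,1]$. It is a compact instance. It contains the unit vector $\e_{v_q}$, so one lossy link explains it. It is also a $(p',q')$-instance whenever $p\le p'<q'\le q$.

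The following lemma separates two rows while barely disturbing the minimizers.

\head{Lemma 3}
\emph{Let $\Xx$ be a $(p,q)$-instance and let $\x\in M(\Xx)$ satisfy $Y_p(\x)=Y_q(\x)=\theta$. For $0<\eps\le1$ put}
\[
\Xx_\eps=\Xx\cap\{Y_p\le(1-\eps)\theta,\ \ Y_q\ge(1-\eps)\theta+\eps\}.
\]
\emph{This is a $(p,q)$-instance on which $Y_p<Y_q$. Moreover:}

\emph{(i) any open set containing $M(\Xx)$ contains $M(\Xx_\eps)$ for all small $\eps$;}

\emph{(ii) if $\phi$ is regular, the distance from $\x$ to $M(\Xx_\eps)$ tends to $0$ with $\eps$.}

\pf
The first assertion is immediate. The point $(1-\eps)\x+\eps\e_{v_q}$ lies in $\Xx_\eps\subseteq\Xx$, and $\phi$ is continuous. So the minimum $m_\eps$ of $\phi$ over $\Xx_\eps$ tends to $\phi(\x)$. Every limit point of minimizers as $\eps\to0$ is therefore in $M(\Xx)$, and (i) follows by compactness. If $M(\Xx)=\{\x\}$, this also gives (ii).

If $\phi$ is polyhedral, then $M(\Xx_\eps)=\Xx_\eps\cap\{\phi\le m_\eps\}$ is a nonempty polyhedron whose constraint matrix does not depend on $\eps$. The point $\x$ violates its constraints by amounts tending to $0$. Hoffman's theorem \cite{hoffman} states that the distance from a point to a nonempty polyhedron is at most its largest constraint violation times a constant depending only on the matrix. This gives (ii).
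\epf

\noindent 2. \emph{Lower bound}: Every regular penalty has $N_1\ge\lambda$.

\pf
We maintain an instance $\Xx$, a minimizer $\x$ with support $S$, and a set $J$ of rows that agree on $S$, such that
\begin{equation}
|J|\ge(H+1)\,2^{-|S|}.
\label{eq:half}
\end{equation}
Whenever $|J|\ge2$, the set $\Xx$ will be a $(\min J,\max J)$-instance. Start with $\Xx=\{\x\ge0:A\x\le\pmb{1}\}$, any minimizer, and a largest $S$-class. Each link splits a class into at most two parts, so (\ref{eq:half}) holds.

While $|J|\ge2$, apply Lemma~3 with $p=\min J$ and $q=\max J$. For small $\eps$, part (ii) gives $\x'\in M(\Xx_\eps)$ whose support $S'$ contains $S$. The inclusion is strict, because $Y_p(\x')<Y_q(\x')$ while $p$ and $q$ agree on $S$. Replace $\Xx$ and $\x$ by $\Xx_\eps$ and $\x'$, and replace $J$ by a largest subset of $J$ that agrees on $S'$. This preserves (\ref{eq:half}).

The support grows at each step, so the process ends with $|J|=1$. Then $|S|\ge\lceil\log_2(H+1)\rceil=\lambda$, and the final instance contains a unit vector.
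\epf

This completes the proof of Theorem~1(a). The lower bound extends in two directions.

\smallskip\noindent\emph{Corollary (general networks)}: Let $A$ be any $0/1$ matrix without zero columns. Suppose that, after reordering, it has an $H\times H$ submatrix whose $(p,q)$ entry is $1$ exactly when $q\le p$. Then every regular penalty has $N_1\ge\lambda$. The proof above used nothing else about the tree.

\smallskip\noindent\emph{Corollary (several hotspots)}: Suppose the tree has $K$ links, none covering another, each at the top of a descending path of $h$ links. Then every regular penalty has $N_K\ge K\log_2h$.

\pf
Treat the $K$ subtrees in turn, each with rows $1,\dots,h$ of its own spine. In Lemma~3, add to $\e_{v_q}$ the last unit vector used in each earlier subtree. The sum is feasible and has at most $K$ lossy links. A link outside a subtree lies on all of its rows or on none, so (\ref{eq:half}) holds in the form $|J|\ge h2^{-c}$, where $c$ counts the lossy links inside the subtree. Each subtree thus acquires at least $\log_2h$ lossy links, and later steps keep them.
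\epf

\section{General Convex Penalties}
\label{sec:general}

Regularity entered only through Lemma~3(ii), which makes a minimizer keep its old lossy links when the data change slightly. We now construct a penalty that discards most of them.

The idea is to use a ruler in a large base $B$. This leaves only about $\log_BH$ scales, but up to $B-1$ links are tied at each scale. The ties do little harm if they survive at only one scale per anchor. We arrange that any loss at a fine scale, however small, draws the loss at coarser scales to the links next to it.

\subsection{A Cone Penalty}

Fix an integer $B\ge2$ and let $k$ be the least integer with $B^k>H$. The \emph{rank} $r(i)\in\{0,\dots,k-1\}$ of a link is the exponent of the largest power of $B$ dividing $d(i)$.

For $1\le r\le k$, an \emph{$r$-block} is a connected component, under adjacency, of the links of rank less than $r$. The only $k$-block is the whole tree. A descending path inside an $(r+1)$-block has at most $B-1$ links of rank $r$. The \emph{rim} of an $r$-block $G$ is the set of links of rank exactly $r$ adjacent to $G$. Let $\sigma_G(\x)$ be the sum of $x_i$ over $G$, and $\tau_G(\x)$ the sum over its rim. Define
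\begin{equation}
\phi(\x)=\sum_iw_ix_i+\eta\sum_G\Big(\sqrt{\sigma_G^2+\tau_G^2}-\tau_G\Big),
\label{eq:cone}
\end{equation}
where $G$ runs over the $r$-blocks for each $r=1,\dots,k-1$, and
\[
w_i=\frac32-\frac{r(i)}{4k},\qquad \eta=\frac1{25nk}.
\]
This function is convex, and is minimized by a second-order cone program with at most $nk$ cones. Since $\phi(\x)\ge\|\x\|_1$ for $\x\ge0$, minimizers exist.

In what follows, $\Xx$ contains a vector with at most $K$ lossy links and $\x$ is any minimizer of (\ref{eq:cone}). Call a block \emph{active} if $\sigma_G(\x)>0$. Call a link \emph{attracted} if it is on the rim of an active block.

\smallskip\noindent 3. \emph{Selection rule}: Each lossy link $i$ has a witness window $W\ni i$ in which it has the largest rank. If $i$ is not attracted, then no link of $W$ of the same rank is attracted.

\pf
A minimizer of a finite convex function over a convex set also minimizes $\w'\cdot\x$ over that set, for some subgradient $\w'$ at the minimizer \cite[Thm.~27.4]{rock}. By the sum and chain rules \cite[Thms.~23.8, 23.9]{rock},
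\begin{equation}
w'_i=w_i+\eta\sum_{G\ni i}\alpha_G-\eta\sum_{G:\ i\text{ on rim of }G}(1-\beta_G).
\label{eq:sub}
\end{equation}
Here $(\alpha_G,\beta_G)$ lies in the unit disc, and equals the unit vector along $(\sigma_G,\tau_G)$ when that pair is nonzero.

Each sum in (\ref{eq:sub}) has at most $n$ terms, so $|w'_i-w_i|\le3n\eta<1/(8k)$. It follows that $1<w'_i<2$, and that a link of larger rank is strictly lighter under $\w'$. Lemma~1 applied to $\w'$ gives a witness $W$ in which $i$ is lightest, and hence of largest rank.

Let $i'\in W$ have the same rank $r$ as $i$. Neither link lies in an $r'$-block with $r'\le r$, and for each $r'>r$ the whole of $W$ lies in one $r'$-block. So the first two terms of (\ref{eq:sub}) are the same for $i$ and $i'$.

Suppose $i$ is not attracted. Every block with $i$ on its rim then has $\sigma_G=0$ and $\tau_G\ge x_i>0$, so $\beta_G=1$. The last sum in (\ref{eq:sub}) thus vanishes for $i$. If $i'$ were attracted, its last sum would be positive, because $\beta_G\le1$ always and $\beta_G<1$ for an active block. Then $w'_{i'}<w'_i$, a contradiction.
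\epf

\noindent 4. \emph{Attracted links}: At most $(5K-3)(k-1)$ lossy links are attracted.

\pf
Attracted links have rank at least $1$. Fix $r\in\{1,\dots,k-1\}$. An active $r$-block contains a lossy link. By property~3 the witness of this link has all ranks less than $r$, so the block contains the witness and its anchor. The $r$-blocks are disjoint, so by Lemma~2(i) the number $g$ of active ones is at most $2K-1$.

An attracted link of rank $r$ is either the father of the top link of an active $r$-block, or a child of a link in such a block. There are at most $g$ of the first kind.

Lossy links of the second kind lie in the set $U$ of Lemma~2(iii). Regard $U$ as a rooted tree whose vertices are links. Each active $r$-block meets $U$ in a connected set, which we contract to a vertex. The resulting tree has at most $K$ leaves, so any $g$ of its vertices have at most $g+K-1$ children in all.

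The total for rank $r$ is therefore at most $2g+K-1\le5K-3$.
\epf

\noindent 5. \emph{Unattracted links}: At most $(2K-1)(B-1)$ lossy links are not attracted.

\pf
Charge each such link to the anchor of its witness. We claim that the links charged to an anchor $s$ all have the same rank. Suppose two of them have ranks $r'<r$, with witnesses $W'$ and $W$. The window $W'$ lies in an $r$-block $G$, which is active and contains $s$. The window $W$ contains $s$ and a link of rank $r$, and no link of larger rank. Walking along $W$ from $s$ towards that link, we leave $G$ at a link of rank exactly $r$. This link is attracted, contrary to property~3.

So the links charged to $s$ share a rank $r$. They lie on $P_s$, inside the $(r+1)$-block that contains $s$. There are at most $B-1$ of them, and there are at most $2K-1$ anchors.
\epf

Properties 4 and 5 give
\begin{equation}
N_K(\phi)\le(5K-3)(k-1)+(2K-1)(B-1).
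\label{eq:upper}
\end{equation}
For large $H$ take $B=\lceil\ln H/(\ln\ln H)^2\rceil$. Then $B=o(\mu)$ and $k-1\le\ln H/\ln B=(1+o(1))\mu$. This proves the upper bound in Theorem~1(b).

\subsection{Lower Bound}

The penalty (\ref{eq:cone}) keeps two links at each scale, one on either side of the hotspot. We show that, to first order, no penalty can do better. We use the rows of section~\ref{ssec:lower}, but now track the whole set of minimizers.

\smallskip\noindent 6. \emph{Lower bound}: Let $\phi$ be any penalty, $N=N_1(\phi)$ and $\kappa=1+\sqrt{N+2}$. Then
\begin{equation}
H+1<2(N+1)\,\kappa^{N+2}.
\label{eq:lower}
\end{equation}

\pf
For a $(p,q)$-instance $\Xx$, let $S(\Xx)$ be the union of the supports of its minimizers. Since $M(\Xx)$ is convex, some minimizer has exactly this support, and so $|S(\Xx)|\le N$. For any set $S$ of links, $Q_p\cap S$ is empty or determined by its lowest link. Hence there are at most $N+1$ classes for $S(\Xx)$.

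A \emph{state of order $c$} is a pair $(\Xx,J)$ such that:
\begin{itemize}
\item $J$ is a set of at least two rows that agree on $S(\Xx)$;
\item $\Xx$ is a $(\min J,\max J)$-instance;
\item every minimizer over $\Xx$ has at least $c$ lossy links.
\end{itemize}
Necessarily $c\le N$. We claim that a state of order $c$ with $|J|\ge2\kappa^2$ yields a state of order $c+1$ with at least $|J|/\kappa$ rows, or one of order $c+2$ with at least $|J|/\kappa^2$ rows.

Put $S=S(\Xx)$, $p=\min J$ and $q=\max J$. The vectors with at least $c$ positive coordinates in $S$ form an open set containing $M(\Xx)$. By Lemma~3(i) there is a $(p,q)$-instance $\Xx'$, on which $Y_p<Y_q$, whose minimizers all have at least $c$ lossy links in $S$. Put $S'=S(\Xx')$, and choose $\x'\in M(\Xx')$ with support $S'$.

Partition $J$ into $S'$-classes. Since $|J|>\kappa(\kappa-2)=N+1$, some class has at least two rows. Distinct paths $Q_r$ meet only on the spine. So if a class has at least two rows, then for each row $r$ in it,
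\[
Q_r\cap S'=\{v_1,\dots,v_r\}\cap S'.
\]
The classes with at least two rows can therefore be listed as $J_1,\dots,J_g$, so that the rows of each class precede those of the next. Their common sets $Q_r\cap S'$ form a chain $T_1\subsetneq\dots\subsetneq T_g$. Their common values $Y_r(\x')$ satisfy $\theta_1<\dots<\theta_g$.

\emph{Case 1: $J_1$ or $J_g$ has at least $|J|/\kappa$ rows.} Take this class together with $\Xx'$. Every minimizer has $Y_p<Y_q$, while $p$ and $q$ agree on $S$, so it has a lossy link outside $S$. We have a state of order $c+1$.

\emph{Case 2: both have fewer.} The remaining classes hold more than $(1-2/\kappa)|J|$ rows, and there are at most $N+1=\kappa(\kappa-2)$ of them. One of them has at least $|J|/\kappa^2\ge2$ rows, so it is some $J_h$ with $1<h<g$. Let $p'=\min J_h$ and $q'=\max J_h$, and choose $p_1\in J_1$ and $p_g\in J_g$. Let $\Xx''$ be $\Xx'$ with the added constraints
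\[
Y_{p_1}\le\theta_1,\quad Y_{p'}\le\theta_h,\quad Y_{q'}\ge\theta_h,\quad Y_{p_g}\ge\theta_g .
\]
This is a $(p',q')$-instance containing $\x'$. Therefore $M(\Xx'')\subseteq M(\Xx')$, and the rows of $J_h$ agree on $S(\Xx'')$.

Any $\x''\in M(\Xx'')$ is supported in $S'$, so $Y_{p'}(\x'')=Y_{q'}(\x'')=\theta_h$. As $\theta_1<\theta_h<\theta_g$, it has a lossy link in $T_h\setminus T_1$ and another in $T_g\setminus T_h$. Each of these lies on some rows of $J$ and not on others, so neither is in $S$. Thus $(\Xx'',J_h)$ is a state of order $c+2$, and the claim is proved.

If $(H+1)/(N+1)<2\kappa^2$, then (\ref{eq:lower}) holds already. Otherwise start from $\Xx=\{\x\ge0:A\x\le\pmb{1}\}$ and a largest $S(\Xx)$-class. This is a state of order $0$ with at least $(H+1)/(N+1)$ rows. Apply the claim while $|J|\ge2\kappa^2$. The order increases at each step, so the process stops at some order $c\le N$, with
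\[
\frac{H+1}{(N+1)\kappa^{c}}\le|J|<2\kappa^2 .
\]
This gives (\ref{eq:lower}).
\epf

The logarithm of the right side of (\ref{eq:lower}) is $(\tfrac12+o(1))N\ln N$ as $N\to\infty$. Hence $N\ge(2-o(1))\mu$, which completes the proof of Theorem~1.

\section{Comparisons}
\label{sec:comp}

\noindent\emph{1) The $\ell_1$ norm}: Lemmas 1 and 2(iii) give $N_K\le KH$. To see that $N_1=H$, give the spine leaf the interval $[H,H]$, the leaf of row $p<H$ the interval $[0,p]$, and every other leaf $[0,H]$. The spine leaf link alone explains these data. Yet unit loss on every spine link is also a minimizer, and it is the one returned by the $\ell_1$ algorithm of \cite{av}. For $H=15$ the ruler weights lower the worst case from $15$ links to the optimal $4$.

\smallskip\noindent\emph{2) The sparsest $\ell_1$ minimizer}: Give the anchors weight $1$ and all other links weight $3/2$. By Lemma~1, a minimizer for these weights is supported on the anchors and also minimizes $\ell_1$. So some $\ell_1$ minimizer always has at most $2K-1$ lossy links. These weights depend on the data, however, and Theorem~1 shows that no fixed penalty matches them on tall trees.

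\smallskip\noindent\emph{3) The sparsest solution}: Let $u_i=\min_{j\in R(i)}y^u_j$ and $u_\rr=0$. Working upwards, set $h_j=y^\ell_j$ at the leaves, and call link $i$ \emph{cut} if $h_i>u_{f(i)}$. For an internal link, let $h_i$ be the largest value of $h$ among its uncut children, or $0$ if there are none. Working downwards, set $z_i=\max(z_{f(i)},h_i)$. This takes $O(n)$ steps.

Since $h_i\le u_i$, the result is feasible, and only cut links are lossy. Each cut link $i$ starts a path that descends through uncut links to a leaf $j$ with $y^\ell_j=h_i>u_{f(i)}$. These paths are disjoint. Every feasible vector has $z_{f(i)}\le u_{f(i)}<z_j$, and so has a lossy link on each of them. The result is therefore sparsest.

This rule is a recursive form of the algorithm $\text{UpSparse}^+$ in the arXiv version of \cite{av}, and the recursion is needed. Take the three-leaf tree with intervals $[1,5]$ and $[3,5]$ on the two deepest leaves and $[0,2]$ on the third. The rule printed there makes both internal links lossy, although the lower one suffices.

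\smallskip\noindent\emph{4) Cones against weights}: The gain from (\ref{eq:cone}) is asymptotic. For $H=7^5-1$ and $B=7$, the bound (\ref{eq:upper}) gives $N_1\le14$ against $\lambda=15$. At the heights found in real networks the ruler weights are the natural choice. The gain is also fragile. Adding any positive multiple of $\|\x\|_2^2$ to (\ref{eq:cone}), or replacing its cones by polyhedral approximations, makes the penalty regular and restores $N_1\ge\lambda$.

\section{Conclusion}

With exact path measurements on a tree, convex regularisation costs nothing in sparsity. With interval measurements its price is $\Theta(\log H/\log\log H)$ on every tree. The price rises to $\Theta(\log H)$ if the penalty must be polyhedral or have unique minimizers, and a simple reweighting of $\ell_1$ achieves that rate.

The leading constants are determined here only for a single hotspot. Over all $K$, the optimal price lies between $\lambda$ and $2\lambda$ for regular penalties, and between $(2-o(1))\mu$ and $(5+o(1))\mu$ in general. The lower bounds are worst-case statements about $\ell_0$: they use intervals of unequal widths, and the spurious losses they force may be very small. The corresponding price under random probing noise remains open.

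\end{document}
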